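\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\Rad}{\mathfrak R_n}
\newcommand{\Zn}{Z^{(n)}}
\newcommand{\eps}{\varepsilon}

\title{Simultaneous Double Robust Bayesian Inference on Subgroup and Policy Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Breunig, Liu and Yu (2025a) obtain double robust inference on the average treatment effect by adding a normal multiple of the estimated Riesz representer to the prior and then correcting the posterior. Each estimand has its own representer, and hence its own prior. We ask whether one prior can serve a whole class of subgroup or policy effects. For every bounded Donsker class, we construct such a prior by adding rare jumps with integer coefficients to a given base prior. The corrected posterior satisfies a functional Bernstein--von Mises theorem under double robustness. The contraction rate of the base prior is preserved and may be arbitrarily slow. Under faster rates, the ordinary posterior satisfies the theorem too. The main tool is a finite sample inequality, valid for every base prior, that bounds the posterior residual process by the Rademacher complexity of the class. Gaussian adjustments do not suffice. With normal outcomes and at least three covariates, no Gaussian prior with a nearly minimax contraction rate estimates the values of all linear treatment rules at the root-$n$ rate uniformly over a H\"older ball.
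\end{abstract}

\noindent{\small\textsc{Keywords:} Subgroup effects, treatment choice, double robustness, Bernstein--von Mises theorem, Donsker classes, generic chaining.}

\section{Introduction}

This paper asks whether a single adjusted prior can give double robust Bayesian inference on infinitely many treatment effects at once. The effects are
\[
\tau_0(g)=\E_0[g(X)(Y(1)-Y(0))],\qquad g\in\G .
\]
If $g$ is the indicator of a subgroup, $\tau_0(g)$ is the welfare gain from treating that subgroup. The choice $g=1$ gives the average treatment effect (ATE). We show that the answer is yes for every bounded Donsker class $\G$. A researcher can therefore search over subgroups or treatment rules with one posterior and report a credible band that is valid for all of them.

The question arises from Breunig, Liu and Yu (2025a), henceforth BLY. Building on Ray and van der Vaart (2020), they add $\lambda\widehat\gamma$ to a Gaussian process prior for the outcome regression, where $\widehat\gamma$ estimates the Riesz representer of the ATE and $\lambda$ is normal. After a correction of the posterior draws, they obtain a Bernstein--von Mises (BvM) theorem under double robust smoothness conditions. Their Section 6.3 treats other linear functionals by changing the representer. For $\tau_0(g)$, this calls for the adjustment $\lambda g\widehat\gamma$. Different subgroups then have different priors, and there is no joint posterior with which to compare them. Yiu, Fong, Holmes and Rousseau (2025) list this dependence on the estimand among the drawbacks of adjusting a prior.

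The obvious remedy is to add one normal term for each $g$. We prove that, with normal outcomes, neither this nor any other Gaussian construction works for linear treatment rules in dimension $p\ge3$, unless it gives up the optimal contraction rate. For a range of dimensions and smoothness levels, the same is true of all log-concave priors. Our adjustment instead places integer coefficients on the links of a chaining of $\G$. Under the prior, these coefficients are usually all zero, so the contraction rate is unaffected. Under the posterior, a jump occurs whenever the residuals line up with a link too strongly.

This construction gives three positive results. First, for every sample size and every base prior, the posterior residual process is bounded by the Rademacher complexity of the class. Second, the corrected posterior satisfies a BvM theorem in $\ell^\infty(\G)$. The product rate condition is imposed only on the pilot estimators, and the posterior itself may contract arbitrarily slowly. Third, under faster rates the correction can be dropped. If the Riesz representer also lies in a known Donsker class, no pilot estimator is needed.

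The closest functional BvM theorems are those of Castillo and Nickl (2014) and Ray (2017). They concern particular priors and topologies defined by wavelet coefficients. Ray combines coarse coefficients that are always present with fine coefficients that are sparse, and our prior shares this design. To our knowledge, no earlier result covers an arbitrary Donsker class together with a general base prior. A second line of work obtains several estimands by randomizing estimated influence functions: see Yiu et al.\ (2025), Breunig, Liu and Yu (2025b), and the uniform theorem of Ohnishi and Li (2026) under an entropy condition. These methods do not remove the bias from the posterior of the regression function itself, which is what our third result does. Ye (2026) obtains minimax regret from a Dirichlet process on weighted outcomes with a known propensity score, and points out the difficulty of such guarantees for priors on the outcome model. On the frequentist side, our goal corresponds to the plug-in property of Bickel and Ritov (2003) and is related to the use of multicalibration by Kim et al.\ (2022).

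\section{Setup and Implementation}

This section introduces the model and the adjusted prior.

\subsection{Setup}

We observe an i.i.d.\ sample $\Zn=(Z_i)_{i\le n}$ from $P_0$, where $Z_i=(Y_i,D_i,X_i)$. The treatment $D_i$ and the outcome $Y_i=Y_i(D_i)$ are binary. We call $T_i=(D_i,X_i)$, $i\le n$, the design, and regard functions of $x$ as functions of $(d,x)$. Let $\pi_0(x)=P_0(D=1\mid X=x)$ and $m_0(d,x)=\E_0[Y\mid D=d,X=x]$. For any $m$, write $\bar m=m(1,\cdot)-m(0,\cdot)$.

\begin{assumption}\label{a:id}
(i) $(Y(0),Y(1))$ is independent of $D$ given $X$. (ii) $\pi_0$ is bounded away from $0$ and $1$. (iii) The law of $T$ is at most $C_0Q$, for a known probability measure $Q$ and a possibly unknown integer $C_0$.
\end{assumption}

For example, if $X$ has a bounded density on $[0,1]^p$, then $Q$ can be uniform. We denote the norms of $L^2(P_0)$, $L^2(\Pn)$ and $L^2(Q)$ by $\|\cdot\|_2$, $\|\cdot\|_n$ and $\|\cdot\|_Q$. Here $\Pn$ is the empirical measure, and $\Gn=\sqrt n(\Pn-P_0)$.

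The class $\G=\{g_1,g_2,\dots\}$ consists of functions of $x$ with $|g|\le1$. Countability only serves to avoid questions of measurability, since adding pointwise limits to $\G$ changes none of the suprema below. Define
\[
\gamma_0(d,x)=\frac d{\pi_0(x)}-\frac{1-d}{1-\pi_0(x)},\qquad \psi_0=\bar m_0+\gamma_0(y-m_0).
\]
Then $\tau_0(g)=P_0[g\bar m_0]$ has Riesz representer $g\gamma_0$ and efficient influence function $g\psi_0-\tau_0(g)$; cf.\ Hahn (1998).

We write $m_\eta=\Psi(\eta)$ for the logistic function $\Psi$, and $m_0=\Psi(\eta_0)$. The log-likelihood of the outcomes is
\[
\ell_n(\eta)=\sum_{i=1}^n\{Y_i\eta(T_i)-\Upsilon(\eta(T_i))\},\qquad \Upsilon(u)=\log(1+e^u).
\]
The posterior of the covariate distribution is the Bayesian bootstrap $\mathbb F_n^*=\sum_ie_i\delta_{X_i}/\sum_ie_i$, where the $e_i$ are i.i.d.\ standard exponential and independent of everything else.

\subsection{Bayesian Point Estimators and Credible Bands}

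As in BLY, the pilot estimators $\widehat\gamma$ and $\widehat m$ come from an auxiliary sample. We assume throughout that $\|\widehat\gamma\|_\infty\le\Gamma$ for a constant $\Gamma$, and that $0\le\widehat m\le1$.

A \emph{jump system} $\J$ is a finite family of functions $u_j$ and numbers $L_j$ such that
\begin{equation}\label{jump}
\|u_j\|_\infty\le1,\qquad n\|u_j\|_Q^2\le L_j,\qquad \sum_je^{-L_j}\le\frac14 .
\end{equation}
In particular, $L_j>1$. One may think of $L_j$ as the price of using $u_j$ once. Section \ref{s:ill} gives an explicit choice.

\begin{algo}[Simultaneous Double Robust Bayesian Procedure]\leavevmode

\noindent\textbf{Prior specification.} Take any base prior $W$. With $k_n=\lceil\log n\rceil$ and $\sigma_n=(\log n)/\sqrt n$, set
\begin{equation}\label{prior}
\eta=W+\widehat\gamma\Big(\sum_{l\le k_n}\lambda_lg_l+\sum_j\nu_ju_j\Big).
\end{equation}
Here $W$ and all coefficients are independent, $\lambda_l$ has density proportional to $e^{-|\lambda|/\sigma_n}$, and
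\[
\Pi(\nu_j=z)\propto e^{-2L_j|z|},\qquad z\in\mathbb Z .
\]
\textbf{Posterior computation.} Draw $\eta$ from its posterior and draw $\mathbb F_n^*$. For all $g\in\G$, compute
\[
\tau_\eta(g)=\mathbb F_n^*[g\bar m_\eta],\qquad
\widehat b_\eta(g)=\Pn\big[g\{\bar m_\eta-\bar{\widehat m}-\widehat\gamma(m_\eta-\widehat m)\}\big].
\]
\textbf{Output.} The corrected draw $\check\tau_\eta=\tau_\eta-\widehat b_\eta$.
\end{algo}

The correction is that of BLY, so the novelty lies in \eqref{prior}. The point estimator is $\overline\tau(g)=\E[\check\tau_\eta(g)\mid\Zn]$. The credible band is $\overline\tau(g)\pm q_n$, where $q_n$ is the posterior $(1-\alpha)$-quantile of $\sup_g|\check\tau_\eta(g)-\overline\tau(g)|$.

\begin{remark}[Why integer coefficients]\label{r:int}
Moving $\nu_j$ by one changes its prior mass by a factor of at most $e^{2L_j}$. This is the property behind the geometric mechanism in differential privacy (Ghosh, Roughgarden and Sundararajan, 2012). A continuous Laplace coefficient has the same property, but then every $u_j$ is present in every prior draw. On the integers, \eqref{jump} gives $\Pi(\nu\ne0)\le2\sum_je^{-2L_j}\le1/8$, however large the system is.
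\end{remark}

\section{Main Theoretical Results}

Let $\widehat\tau(g)=\Pn[g\widehat\psi]$, with $\widehat\psi=\bar{\widehat m}+\widehat\gamma(y-\widehat m)$, be the frequentist double robust estimator. Rearranging terms gives
\begin{equation}\label{dec}
\sqrt n\,(\check\tau_\eta-\widehat\tau)(g)=\sqrt n(\mathbb F_n^*-\Pn)[g\bar m_\eta]+S_\eta(g),
\qquad S_\eta(f):=\sqrt n\,\Pn[f\widehat\gamma(m_\eta-y)].
\end{equation}
The first term has posterior mean zero. Any bias due to the prior therefore sits in the \emph{residual process} $S_\eta$.

\subsection{A Maximal Inequality over Least Favorable Directions}

Let $\F$ be a countable, uniformly bounded class of functions of $(d,x)$. Let $\xi_i$ be i.i.d.\ from $Q$ and let $\rho_i$ be independent random signs. The Rademacher complexity of $\F$ is
\[
\Rad(\F)=\E\sup_{f\in\F}\Big|\frac1{\sqrt n}\sum_{i=1}^n\rho_if(\xi_i)\Big|.
\]
We define the cost of $\F$ in the jump system $\J$ as
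\[
c_n(\F,\J)=\frac1{\sqrt n}\inf\Big\{\sup_{f\in\F}\sum_j|a_j(f)|L_j+\E\sup_{f\in\F}\sum_{i=1}^n|w_f(\xi_i)|\Big\}.
\]
The infimum runs over all decompositions $f=\sum_ja_j(f)u_j+w_f$ with real coefficients.

\begin{theorem}\label{t:max}
Let Assumption \ref{a:id} hold.

(i) There is a constant $C$, depending only on $C_0$ and $\Gamma$, such that for every $n$, every base prior and every jump system,
\[
\E_0\,\E\Big[\sup_{f\in\F}|S_\eta(f)|\ \Big|\ \Zn\Big]\le C\,c_n(\F,\J).
\]

(ii) For every $\F$, $Q$ and $n$, there is a jump system with $c_n(\F,\J)\le C\,\Rad(\F)$, where $C$ is universal.
\end{theorem}

Thus the residuals of a posterior draw obey the same maximal inequality as the true errors $Y_i-m_0(T_i)$. The base prior may be misspecified.

\begin{remark}[Treatment choice]
Let $\G$ be a class of treatment rules of VC dimension $v$, so that $\Rad(\G)\le C\sqrt v$, and use the jump system of part (ii) for $\F=\G$. By \eqref{dec}, $\E_0\sup_g|\overline\tau(g)-\widehat\tau(g)|\le C\sqrt{v/n}$. If the propensity score is known, Lemma \ref{l:emp} gives the same bound for $\widehat\tau-\tau_0$. The rule that maximizes $\overline\tau$ then has expected regret at most $C\sqrt{v/n}$, for every base prior and every $m_0$. This is the order shown to be minimax by Kitagawa and Tetenov (2018).
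\end{remark}

\subsection{Assumptions for Inference}

Write $\G_\delta=\{g-g':g,g'\in\G,\ \|g-g'\|_Q\le\delta\}$, and let $N(\delta,\cdot,\cdot)$ denote covering numbers.

\begin{assumption}[Rates of Convergence]\label{a:pilot}
$\|\widehat\gamma-\gamma_0\|_2=O_{P_0}(r_n)$ and $\|\widehat m-m_0\|_2=O_{P_0}(r_n')$, where $r_n\to0$, $r_n'\to0$ and $\sqrt n\,r_nr_n'\to0$.
\end{assumption}

\begin{assumption}[Base Prior]\label{a:base}
There are sets $\mathcal B_n$ and sequences $\eps_n\le\bar\eps_n\to0$, with $\sqrt n\,\eps_n/(\log n)^2\to\infty$, such that
\[
\Pi(\|W-\eta_0\|_2\le\eps_n)\ge e^{-n\eps_n^2},\quad
\Pi(W\notin\mathcal B_n)\lesssim e^{-2n\eps_n^2},\quad
\log N(\bar\eps_n,\mathcal B_n,\|\cdot\|_\infty)\le n\bar\eps_n^2 .
\]
\end{assumption}

\begin{assumption}[Complexity]\label{a:class}
$\G$ is $Q$-Donsker, and the jump systems $\J_n$ satisfy $\lim_{\delta\to0}\limsup_nc_n(\G_\delta,\J_n)=0$.
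\end{assumption}

\textit{Discussion of Assumptions:} Assumption \ref{a:pilot} is the usual product rate condition. Assumption \ref{a:base} collects the standard conditions under which the unadjusted posterior contracts at rate $\bar\eps_n$ (Ghosal and van der Vaart, 2017, Chapter 8). It involves neither $\G$ nor $\pi_0$, and it does not tie $\bar\eps_n$ to $r_n$. Some Donsker condition on the estimands is unavoidable, because an efficient estimator has a tight limit only if the influence functions form a Donsker class. The second part of Assumption \ref{a:class} concerns a choice of the researcher, and it can always be met.

\begin{proposition}\label{p:exist}
Every $Q$-Donsker class $\G$ admits jump systems that satisfy Assumption \ref{a:class}. They depend only on $\G$, $Q$ and $n$.
\end{proposition}

\subsection{A Functional Double Robust Bernstein--von Mises Theorem}

We center at $\tau_n^*(g)=\Pn[g\psi_0]$. Let $\mathbb G_0$ be the centered Gaussian process with covariance $\mathrm{Cov}_0(g\psi_0,g'\psi_0)$. Let $d_{BL}$ be the bounded Lipschitz distance between laws on $\ell^\infty(\G)$.

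\begin{theorem}\label{t:bvm}
Let Assumptions \ref{a:id}--\ref{a:class} hold. Then $\Pi(\|m_\eta-m_0\|_2>C\bar\eps_n\mid\Zn)\to_{P_0}0$ for some constant $C$, and
\[
d_{BL}\Big(\mathcal L_\Pi\big(\sqrt n(\check\tau_\eta-\tau_n^*)\mid\Zn\big),\ \mathcal L(\mathbb G_0)\Big)\to_{P_0}0 .
\]
\end{theorem}

\begin{corollary}\label{c:band}
Let Assumptions \ref{a:id}--\ref{a:class} hold. Then $\sqrt n(\overline\tau-\tau_0)\Rightarrow\mathbb G_0$ in $\ell^\infty(\G)$. If $\mathbb G_0$ is not identically zero, then for every $\alpha\in(0,1)$,
\[
P_0\big(|\overline\tau(g)-\tau_0(g)|\le q_n\text{ for all }g\in\G\big)\to1-\alpha .
\]
\end{corollary}

The next theorem concerns the ordinary posterior, which does not use $\widehat m$.

\begin{theorem}\label{t:plain}
Let Assumptions \ref{a:id}, \ref{a:base} and \ref{a:class} hold. Suppose that $\|\widehat\gamma-\gamma_0\|_2=O_{P_0}(r_n)$ and $\sqrt n\,\bar\eps_n(\bar\eps_n+r_n)\to0$. Then the conclusions of Theorem \ref{t:bvm} hold with $\tau_\eta$ in place of $\check\tau_\eta$.
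\end{theorem}

\begin{remark}[The ATE alone]
For $\G=\{1\}$, no jumps are needed. Theorem \ref{t:bvm} then gives the conclusion of Theorem 3.2 of BLY without their product rate for the posterior, their stochastic equicontinuity condition, or their prior stability assumption. There are two reasons. We perturb $\eta$ along $\widehat\gamma$ itself and never along $\gamma_0$. Moreover, a Laplace density is almost invariant under small shifts wherever the posterior of $\lambda$ is located.
\end{remark}

\section{Illustration using Squared Exponential Process Priors}\label{s:ill}

We now give primitive conditions and an explicit jump system. Suppose that, for some $v\ge1$ and $H\ge e$,
\begin{equation}\label{vc}
\log N(\delta,\G,L^2(Q'))\le v\log(H/\delta)\quad\text{for all probability measures $Q'$ and all }\delta\le1,
\end{equation}
with centers in $\G$. This covers half-spaces, rectangles and decision trees of fixed depth, and it implies the Donsker property (van der Vaart and Wellner, 1996, Sections 2.5 and 2.6).

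For $0\le k\le K=\lceil\log_2n\rceil$, choose a $2^{-k}$-net $\mathcal N_k\subset\G$ in $L^2(Q)$ with at most $(2^kH)^v$ elements. Put $\mathcal N_{-1}=\{0\}$. A link of level $k$ is a function $h\in\mathcal N_k-\mathcal N_{k-1}$ with $\|h\|_Q\le4\cdot2^{-k}$. Each such link contributes the jump $h/a_{(k)}$ with price $L_{(k)}$, where
\begin{equation}\label{explicit}
L_{(k)}=2v\log(2^kH)+k+2,\qquad a_{(k)}=2+4\cdot2^{-k}\sqrt{n/L_{(k)}} .
\end{equation}

\begin{proposition}\label{p:se}
Let Assumption \ref{a:id} and \eqref{vc} hold, and use the jump system \eqref{explicit}. Let $X\in[0,1]^p$ and $\eta_0(d,\cdot)\in\mathcal C^{s_m}([0,1]^p)$ for $d=0,1$. Let $W(0,\cdot)$ and $W(1,\cdot)$ be independent squared exponential processes, rescaled either as in equation (4.1) of BLY or by a random factor whose $p$-th power has a Gamma distribution. Suppose the pilots converge in $L^2(P_0)$ at the rates $r_n=(n/\log n)^{-s_\pi/(2s_\pi+p)}$ and $r_n'=(n/\log n)^{-s_m/(2s_m+p)}$.

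If $\sqrt{s_ms_\pi}>p/2$, then Theorem \ref{t:bvm} and Corollary \ref{c:band} apply, with $\bar\eps_n$ equal to $n^{-s_m/(2s_m+p)}$ times a power of $\log n$. If in addition $s_m>p/2$, then Theorem \ref{t:plain} applies.
\end{proposition}

The condition $\sqrt{s_ms_\pi}>p/2$ is the one BLY require for the ATE alone. With the Gamma rescaling, the prior uses neither smoothness index.

The system \eqref{explicit} has $O(n^{2v})$ elements. A sampler for the base prior can be extended by Metropolis moves $\nu_j\mapsto\nu_j\pm1$ and updates of $\lambda$. We do not study the mixing time or the numerical performance of such a sampler.

\section{Extensions}

We first remove the pilot estimators. We then turn to normal outcomes and show that Gaussian priors cannot replace the jumps.

\subsection{Inference without Pilot Estimators}

A prior that is adjusted for many representers at once does not need to know which one is correct. Let $\mathcal A$ be a known, countable $Q$-Donsker class of functions of $(d,x)$, bounded by $\Gamma$.

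\begin{proposition}\label{p:free}
Let Assumptions \ref{a:id} and \ref{a:base} hold with $\bar\eps_n=o(n^{-1/4})$, and let $\G$ be $Q$-Donsker. Suppose that $\gamma_0$ is the pointwise limit of a sequence in $\mathcal A$. Form the prior \eqref{prior} with $\widehat\gamma\equiv1$, with $\G$ replaced by $\G'=\{ga/\Gamma:g\in\G,\ a\in\mathcal A\}$, and with jump systems satisfying Assumption \ref{a:class} for $\G'$. Then the conclusions of Theorem \ref{t:plain} hold in $\ell^\infty(\G)$.
\end{proposition}

This prior uses no data and its posterior is not corrected. The propensity score may be discontinuous, for example an unknown decision tree of fixed depth.

\subsection{Normal Outcomes and the Limits of Gaussian Priors}

Let $Y=m_0(D,X)+U$, where $U$ is standard normal and independent of $(D,X)$, and take $m_\eta=\eta$. This is one of the models in Section 6.1 of BLY. Let $X$ be uniform on $[0,1]^p$, let $\pi_0=1/2$ be known, so that $\widehat\gamma=\gamma_0$, and let $\widehat m$ be any uniformly bounded pilot. Let $\G$ consist of the linear rules $1\{\omega^\top x>b\}$ with rational coefficients. For $s>0$, let $\mathcal M_s$ be the set of all $m$ with $m(0,\cdot)$ and $m(1,\cdot)$ in the unit ball of $\mathcal C^s([0,1]^p)$. By Theorem 2.14.1 of van der Vaart and Wellner (1996),
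\begin{equation}\label{freq}
\sup_g|\widehat\tau(g)-\tau_0(g)|=O_P(n^{-1/2})\quad\text{uniformly over }\mathcal M_s .
\end{equation}

\begin{theorem}\label{t:neg}
Consider priors for the vector $(m(d,X_i))_{d,i}$ that may depend on $n$ and on the design. Suppose that $\Pi(\|m\|_n>\eps_n\mid\Zn)\to0$ in probability when $m_0=0$. Assume one of the following:
\begin{enumerate}
\item[(a)] the priors are Gaussian, $p\ge3$, and $\eps_n=n^{-s/(2s+p)+o(1)}$;
\item[(b)] the priors are Gaussian, $p\ge2s+2$, and $\eps_n=o(1/\log n)$;
\item[(c)] the priors are log-concave, $p\ge6$, $p/(p-2)<s<p(p-4)/4$, and $\eps_n=n^{-s/(2s+p)+o(1)}$.
\end{enumerate}
Then there is a sequence of true regression functions in $\mathcal M_s$ along which
\[
\sqrt n\sup_{g\in\G}|\overline\tau(g)-\tau_0(g)|\to\infty\quad\text{in probability.}
\]
\end{theorem}

Parts (a) and (b) cover every Gaussian process with any number of normal adjustments, in any directions and with any variances. Part (c) also covers continuous Laplace coefficients. Integer coefficients escape the obstruction in the same model.

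\begin{proposition}\label{p:normal}
Use a base prior from Proposition \ref{p:se} with $s_m=s$, and the jump system \eqref{explicit} with $Q$ equal to the empirical law of the design. At every $m_0\in\mathcal M_s$, the posterior contracts in $\|\cdot\|_n$ at the rate $n^{-s/(2s+p)}$ times a power of $\log n$. Moreover, $\sup_g|\overline\tau(g)-\tau_0(g)|=O_P(n^{-1/2})$ uniformly over $\mathcal M_s$.
\end{proposition}

We do not prove an analogue of Theorem \ref{t:neg} for binary outcomes.

\appendix

\section{Proofs of Main Results}

The constant $C$ may differ between occurrences. We abbreviate van der Vaart and Wellner (1996) to VW. For quantities involving a posterior draw, $o_P(1)$ refers to the joint law of the pilots, the data and the draw. Lemmas \ref{l:emp}--\ref{l:res} are proved in Appendix \ref{s:lem}.

We use two identities repeatedly. Suppose that $\eta\mapsto\eta-\phi$ results from a translation of $(\lambda,\nu)$ that changes the prior density by a factor in $[e^{-\kappa},e^\kappa]$. Translating the variables in the numerator of Bayes' formula gives, for every data set,
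\begin{equation}\label{shift}
e^{-\kappa}\le\E\big[e^{\ell_n(\eta-\phi)-\ell_n(\eta)}\mid\Zn\big]\le e^\kappa .
\end{equation}
Also, for some $\tilde\eta_i$ between $\eta(T_i)$ and $(\eta-\phi)(T_i)$,
\begin{equation}\label{taylor}
\ell_n(\eta-\phi)-\ell_n(\eta)=\sum_i\phi(T_i)(m_\eta(T_i)-Y_i)-\frac12\sum_i\phi(T_i)^2\Upsilon''(\tilde\eta_i),
\end{equation}
where $0\le\Upsilon''\le1/4$ and $\Upsilon''$ is Lipschitz.

\begin{proof}[Proof of Theorem \ref{t:max}(i)]
Let $A_n=\max_j\sum_iu_j(T_i)^2/L_j$ and $B_\eta=\max_j\sqrt n|S_\eta(u_j)|/L_j$. Apply \eqref{shift} and \eqref{taylor} with $\phi=\pm\widehat\gamma u_j$ and $\kappa=2L_j$. This gives
\[
\E\big[e^{\pm\sqrt nS_\eta(u_j)}\mid\Zn\big]\le\exp\{L_j(2+\Gamma^2A_n/8)\}.
\]
By Markov's inequality and \eqref{jump}, for $x\ge0$,
\[
\Pi(B_\eta>3+\Gamma^2A_n/8+x\mid\Zn)\le2\sum_je^{-(1+x)L_j}\le e^{-x}.
\]
Hence, for every data set,
\begin{equation}\label{Bbound}
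\E[B_\eta\mid\Zn]\le4+\Gamma^2A_n/8 .
\end{equation}
Since $e^u\le1+2u$ on $[0,1]$, we have $\E_0\exp\{\sum_iu_j(T_i)^2\}\le e^{2C_0L_j}$. The same union bound gives $P_0(A_n>2C_0+1+x)\le e^{-x}$, so $\E_0A_n\le2C_0+2$.

For any decomposition $f=\sum_ja_j(f)u_j+w_f$, linearity and $|m_\eta-Y|\le1$ imply
\[
\sqrt n\,|S_\eta(f)|\le B_\eta\sum_j|a_j(f)|L_j+\Gamma\sum_i|w_f(T_i)| .
\]
Take the supremum over $f$, then expectations, and apply Lemma \ref{l:emp}(i) to the last term.
\end{proof}

Part (ii) uses the decomposition theorem for empirical processes (Talagrand, 2021, Theorem 6.8.3), which builds on Bednorz and Lata\l a (2014) and Bednorz and Martynek (2022). Call a sequence of successively finer partitions admissible if the $0$-th has one cell and the $k$-th has at most $2^{2^k}$ cells. Let $\Delta_k(f)$ be the diameter of the $k$-th cell containing $f$, and let $\boldsymbol\gamma_\alpha$ be the infimum of $\sup_f\sum_{k\ge0}2^{k/\alpha}\Delta_k(f)$ over admissible sequences. The theorem reads as follows.

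\begin{quote}\itshape
Let $\F^\circ\subset L^2(Q)$ be a countable class of functions with mean zero, and let $\mathsf S=\E\sup_{f\in\F^\circ}|\sum_{i\le n}f(\xi_i)|$. Then $\F^\circ\subset\F_1+\F_2$, where $0\in\F_1$ and, for a universal constant $C$,
\[
\sqrt n\,\boldsymbol\gamma_2(\F_1,\|\cdot\|_Q)+\boldsymbol\gamma_1(\F_1,\|\cdot\|_\infty)+\E\sup_{f\in\F_2}\sum_{i\le n}|f(\xi_i)|\le C\,\mathsf S .
\]
\end{quote}

The explicit system of Section \ref{s:ill} does not depend on this theorem.

\begin{proof}[Proof of Theorem \ref{t:max}(ii)]
Apply the decomposition to $\F^\circ=\{f-Qf:f\in\F\}$. By symmetrization, $\mathsf S\le2\sqrt n\,\Rad(\F)$. Changes on $Q$-null sets can be absorbed in $w_f$ and will be ignored.

Intersect nearly optimal admissible sequences for the two norms. Level $k$ then has at most $2^{2^{k+1}}$ cells. Choose one point in each cell, taking $0$ at level $0$, and let $f_{[k]}$ be the point chosen in the cell of $f\in\F_1$. The link $h_k=f_{[k]}-f_{[k-1]}$ is determined by the cell of level $k$, and both of its ends lie in the cell of level $k-1$. With $K=\lceil\log_2n\rceil$, it follows that
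\begin{equation}\label{chain}
\sum_{k=1}^K\big(2^k\|h_k\|_\infty+2^{k/2}\sqrt n\|h_k\|_Q\big)+n\|f-f_{[K]}\|_\infty\le C\,\mathsf S\qquad(f\in\F_1).
\end{equation}

For each nonzero link $h$ of level $k\le K$, include the jump $h/a_h$ with price $L=2^{k+2}$, where $a_h=\|h\|_\infty+\sqrt{n/L}\,\|h\|_Q$. Also include the constant jump $n^{-1/2}$ with price $2$. The first two conditions in \eqref{jump} hold by construction. The third holds because $e^{-2}+\sum_{k\ge1}(2e^{-2})^{2^{k+1}}<1/4$.

Write $f\in\F$ as $Qf+f^1+f^2$ with $f^i\in\F_i$. Represent $f^1_{[K]}$ by its links, and put $w_f=f^1-f^1_{[K]}+f^2$. Since $a_hL=L\|h\|_\infty+\sqrt{nL}\|h\|_Q$, \eqref{chain} and the bound on $\F_2$ show that these parts cost at most $C\mathsf S/\sqrt n$. The constant $Qf$ costs $2|Qf|$. By the Khintchine and Cauchy--Schwarz inequalities, $\Rad(\F)\ge2^{-1/2}Q|f|$, which completes the proof.
\end{proof}

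\begin{proof}[Proof of Proposition \ref{p:exist}]
By \eqref{donsker} below, there are $\delta_k\downarrow0$ with $\limsup_n\Rad(\G_{\delta_k})<4^{-k}$. Let $I_n=\{1\le k\le n:\Rad(\G_{\delta_k})\le4^{-k}\}$ and $\F_n=\bigcup_{k\in I_n}2^k\G_{\delta_k}$. Then $\Rad(\F_n)\le\sum_{k\ge1}2^{-k}=1$. Theorem \ref{t:max}(ii) provides $\J_n$ with $c_n(\F_n,\J_n)\le C$. Each fixed $k$ belongs to $I_n$ for all large $n$, and then $c_n(\G_{\delta_k},\J_n)\le C2^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bvm}]
The contraction statement is Lemma \ref{l:con}(iii). For the limit, we treat the center and the two terms of \eqref{dec} in turn.

\textit{Step 1.} The Riesz property gives $P_0[g(\widehat\psi-\psi_0)]=P_0[g(\gamma_0-\widehat\gamma)(\widehat m-m_0)]$, which is $O_P(r_nr_n')$ uniformly in $g$. The function $\widehat\psi-\psi_0$ is bounded, and its $L^2(P_0)$ norm is $o_P(1)$. Lemma \ref{l:emp}(ii), applied conditionally on the pilots, shows that $\sup_g|\Gn[g(\widehat\psi-\psi_0)]|=o_P(1)$. Therefore
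\begin{equation}\label{center}
\sqrt n\sup_g|\widehat\tau(g)-\tau_n^*(g)|=o_P(1).
\end{equation}

\textit{Step 2.} Let $\mathbb M_n[h]=n^{-1/2}\sum_i(e_i-1)h(X_i)$ and $\bar e=n^{-1}\sum_ie_i$. Then
\[
\sqrt n(\mathbb F_n^*-\Pn)[h]=\bar e^{-1}(\mathbb M_n[h]-\mathbb M_n[1]\,\Pn[h]).
\]
Put $\chi=\bar m_\eta-\bar m_0$. We have $|\chi|\le2$, and $\|\chi\|_n=o_P(1)$ by Lemma \ref{l:con}(iii). Let $e_i'$ be independent copies of $e_i$, and let $\E_e$ integrate over these weights only. Approximating $g$ on a $\delta$-net, symmetrizing, and using the contraction principle to remove $\chi$, we obtain
\[
\E_e\sup_g|\mathbb M_n[g\chi]|\le N(\delta,\G,\|\cdot\|_Q)\|\chi\|_n
+2\,\E_e\sup_{f\in\G_\delta}\Big|\frac1{\sqrt n}\sum_i(e_i-e_i')f(X_i)\Big| .
\]
The last term does not involve $\eta$. By the multiplier inequality (VW, Lemma 2.9.1) and Lemma \ref{l:emp}(i), the limit superior of its expectation is at most $C\limsup_n\Rad(\G_\delta)$. Letting $n\to\infty$ and then $\delta\to0$ shows that $\sup_g|\mathbb M_n[g\chi]|=o_P(1)$. Hence $\bar m_\eta$ can be replaced by $\bar m_0$ in the first term of \eqref{dec}.

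\textit{Step 3.} The class $\G\bar m_0$ is $P_0$-Donsker by Lemma \ref{l:emp}(ii). By the exchangeable bootstrap theorem (VW, Theorem 3.6.13), $\sqrt n(\mathbb F_n^*-\Pn)[g\bar m_0]$ converges conditionally to a Gaussian process with covariance $\mathrm{Cov}_0(g\bar m_0,g'\bar m_0)$. Given the data, it is independent of $S_\eta$. By Lemma \ref{l:res}, $S_\eta$ converges conditionally to a Gaussian process with covariance $P_0[gg'\gamma_0^2m_0(1-m_0)]$. The two covariances add up to $\mathrm{Cov}_0(g\psi_0,g'\psi_0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:band}]
By \eqref{dec} and Lemma \ref{l:res}, $\sqrt n\sup_g|\overline\tau(g)-\widehat\tau(g)|=o_P(1)$. The class $\G\psi_0$ is $P_0$-Donsker, so \eqref{center} gives the first claim. The distribution function of $\sup_g|\mathbb G_0(g)|$ is continuous and strictly increasing on $[0,\infty)$ (Gaenssler, Moln\'ar and Rost, 2007). By Theorem \ref{t:bvm}, $\sqrt n\,q_n$ converges in probability to its $(1-\alpha)$-quantile. This gives the second claim.
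\end{proof}

\begin{proof}[Proof of Theorem \ref{t:plain}]
The prior does not depend on $\widehat m$, so we may apply Theorem \ref{t:bvm} with $\widehat m=m_0$. Then $\widehat b_\eta(g)=\Pn[g\chi_\eta]$, where $\chi_\eta=\bar m_\eta-\bar m_0-\widehat\gamma(m_\eta-m_0)$ is a bounded function of $(d,x)$. We must show that $\sqrt n\sup_g|\widehat b_\eta(g)|=o_P(1)$.

By Lemma \ref{l:con}(iii), we may restrict attention to $\|m_\eta-m_0\|_2\le C\bar\eps_n$. On this set, $\|\chi_\eta\|_2\le C\bar\eps_n$ and
\[
|P_0[g\chi_\eta]|=|P_0[g(\gamma_0-\widehat\gamma)(m_\eta-m_0)]|\le C\bar\eps_n\|\widehat\gamma-\gamma_0\|_2=o_P(n^{-1/2}).
\]
Fix the pilots and one such $\eta$. By Lemma \ref{l:emp}(ii), $\E_0\sup_g|\Gn[g\chi_\eta]|\le\alpha_n$ for a deterministic sequence $\alpha_n\to0$ that does not depend on $\eta$. By Talagrand's inequality (Bousquet, 2002), with probability at least $1-e^{-x}$,
\[
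\sup_g|\Gn[g\chi_\eta]|\le2\alpha_n+C(\bar\eps_n\sqrt x+x/\sqrt n).
\]
For $x=2n\eps_n^2$, the right side is at most $2\alpha_n+C\sqrt n\,\bar\eps_n^2\to0$. The set of $\eta$ violating this bound does not depend on the outcomes. By Fubini's theorem, its expected prior mass is at most $e^{-2n\eps_n^2}$. Lemma \ref{l:con}(i) shows that its posterior mass vanishes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:se}]
Level $k$ has at most $(2^kH)^{2v}$ links, so $\sum_je^{-L_j}\le\sum_{k\ge0}e^{-k-2}<1/4$. The other two conditions in \eqref{jump} follow from the choice of $a_{(k)}$.

Let $g_{[k]}$ be a nearest point to $g$ in $\mathcal N_k$. Then $g_{[k]}-g_{[k-1]}$ is a link of level $k$. If $\|g-g'\|_Q\le2^{-k}$ with $1\le k\le K$, so is $g'_{[k]}-g_{[k-1]}$. Hence $g_{[K]}-g'_{[K]}$ is a signed sum of two links from each of the levels $k,\dots,K$. It follows that
\[
c_n(\G_{2^{-k}},\J_n)\le8\sum_{l\ge k}2^{-l}\sqrt{L_{(l)}}+\frac{C(\log n)^2}{\sqrt n}
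+\frac2{\sqrt n}\E\sup_g\sum_i|g-g_{[K]}|(\xi_i).
\]
By symmetrization and contraction, the last term is at most $2/\sqrt n+C\,\Rad(\G_{1/n})$, which tends to zero by \eqref{donsker}. Thus Assumption \ref{a:class} holds.

For each arm, the three bounds of Assumption \ref{a:base} hold at the stated rate, with $\|\cdot\|_\infty$ in the first bound and $4$ in place of $2$ in the second. For the Gamma rescaling, this is Theorem 3.1 of van der Vaart and van Zanten (2009). For the deterministic rescaling, it follows from Theorem 2.1 of van der Vaart and van Zanten (2008) and Section 11.5 of Ghosal and van der Vaart (2017). Multiplying both rates by $\sqrt2$ gives Assumption \ref{a:base} for the two arms together.

Finally, $\sqrt{s_ms_\pi}>p/2$ is equivalent to $s_m/(2s_m+p)+s_\pi/(2s_\pi+p)>1/2$. This gives Assumption \ref{a:pilot} and $\sqrt n\,\bar\eps_nr_n\to0$. If $s_m>p/2$, then also $\sqrt n\,\bar\eps_n^2\to0$.
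\end{proof}

\begin{proof}[Proof of Proposition \ref{p:free}]
The class $\G'$ is $Q$-Donsker (VW, Example 2.10.8), so the jump systems exist by the proof of Proposition \ref{p:exist}. Lemma \ref{l:res} applies to $\G'$ with $\gamma_*=1$ and $S_\eta(f)=\sqrt n\,\Pn[f(m_\eta-y)]$.

Let $a_k\in\mathcal A$ converge pointwise to $\gamma_0$. The sequence is Cauchy in $L^2(Q)$. Hence, for each $\delta>0$ and all large $k$, uniformly in $n$,
\[
\sup_g|S_\eta(g\gamma_0)-S_\eta(ga_k)|\le\Gamma\sup_{f\in\G'_\delta}|S_\eta(f)| .
\]
By Theorem \ref{t:max}(i), the right side is negligible as $n\to\infty$ and then $\delta\to0$. The conclusion of Lemma \ref{l:res}, with $\gamma_*=\gamma_0$, therefore holds for $g\mapsto S_\eta(g\gamma_0)$. Identity \eqref{dec} is algebraic, so we may use it with $(\gamma_0,m_0)$ in place of the pilots. The proofs of Theorems \ref{t:bvm} and \ref{t:plain} now apply with $r_n=0$.
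\end{proof}

\begin{proof}[Proof of Theorem \ref{t:neg}]
We may assume that $\eps_n\ge n^{-1/2}$. Let $\Omega$ be an integer, chosen below, such that $M=\Omega^p$ satisfies $M\log n=o(n)$. For $\omega\in\{1,\dots,\Omega\}^p$, put
\[
\varphi_\omega(d,x)=(2d-1)\sqrt2\cos(2\pi\omega^\top x).
\]

\textit{Step 1: reduction to one frequency.} Let $\tilde m$ be the posterior mean of $m$. By \eqref{dec}, $\overline\tau(g)-\widehat\tau(g)=-2\Pn[(2d-1)g(y-\tilde m)]$. On $[0,1]^p$,
\[
\cos(2\pi\omega^\top x)=1-2\pi\int_0^{p\Omega}\sin(2\pi b)\,1\{\omega^\top x>b\}\,db .
\]
The constant $1$ and each indicator in this formula agree on the design with an element of $\G$. Therefore
\begin{equation}\label{hull}
|\langle\varphi_\omega,y-\tilde m\rangle_n|\le C\,\Omega\sup_g|\overline\tau(g)-\widehat\tau(g)| .
\end{equation}
There is $c>0$ such that $\theta\varphi_\omega\in\mathcal M_s$ whenever $0<\theta\le c\Omega^{-s}$. By \eqref{freq} and \eqref{hull}, it suffices to find such $\theta$ and $\omega$ with $\sqrt n\,\theta/\Omega\to\infty$ and
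\begin{equation}\label{goal}
\langle\varphi_\omega,y-\tilde m\rangle_n=\theta(1+o_P(1))\quad\text{under }m_0=\theta\varphi_\omega .
\end{equation}

\textit{Step 2: choice of the frequency.} The $\varphi_\omega$ are bounded and orthonormal in $L^2(P_0)$. By the matrix Chernoff bound (Tropp, 2012), their empirical Gram matrix has norm at most $2$ with probability tending to one. On that event, $\sum_\omega\langle\varphi_\omega,m\rangle_n^2\le2\|m\|_n^2$ for all $m$.

Let $\E^\circ$ denote the posterior expectation when the outcomes are $Y_i=U_i$, that is, when $m_0=0$. This posterior is log-concave. By Borell's (1974) lemma, a seminorm that is at most $\eps$ with probability at least $2/3$ under a log-concave law has exponential tails on the scale $\eps$. Hence $\E^\circ\|m\|_n^2\le C\eps_n^2$ with probability tending to one. On the intersection of the two events, $\sum_\omega\E^\circ\langle\varphi_\omega,m\rangle_n^2\le C\eps_n^2$. Taking expectations on this event and choosing the smallest summand, we find a nonrandom $\omega$ for which $\zeta=\langle\varphi_\omega,m\rangle_n$ satisfies
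\begin{equation}\label{small}
\E^\circ\zeta^2=O_P(\eps_n^2/M).
\end{equation}

\textit{Step 3: adding the signal.} Replacing $U_i$ by $U_i+\theta\varphi_\omega(T_i)$ tilts the posterior by $e^{n\theta\zeta}$. Thus, under $m_0=\theta\varphi_\omega$,
\[
\langle\varphi_\omega,y-\tilde m\rangle_n=\theta(1+o_P(1))+O_P(n^{-1/2})-R,\qquad
R=\frac{\E^\circ[\zeta e^{n\theta\zeta}]}{\E^\circ[e^{n\theta\zeta}]} .
\]
So \eqref{goal} follows once $R=o_P(\theta)$.

In cases (a) and (b), take $\Omega=\lceil(n\eps_n^2\log n)^{1/p}\rceil$ and $\theta=c\Omega^{-s}$. Then $M\log n=o(n)$. We have $\sqrt n\,\theta/\Omega\to\infty$ provided that $n\eps_n^2\log n=o(n^{p/(2s+2)})$. This holds in case (a) because $p/(2s+p)<p/(2s+2)$, and in case (b) because $p/(2s+2)\ge1$. Since $\zeta$ is normal, \eqref{small} gives
\[
R=\E^\circ\zeta+n\theta\,\mathrm{Var}^\circ(\zeta)=o_P(n^{-1/2})+O_P(\theta/\log n)=o_P(\theta).
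\]

In case (c), the restrictions on $s$ allow us to choose $\beta$ with
\[
\frac p{(2s+p)(p-2)}<\beta<\min\Big\{\frac1{2s+2},\frac1p\Big\}.
\]
Take $\Omega=\lceil n^\beta\rceil$ and $\theta=\Omega(\log n)/\sqrt n$. The upper bounds on $\beta$ give $\theta\le c\Omega^{-s}$ for large $n$, and $M\log n=o(n)$. The lower bound gives $n\theta\eps_n/\sqrt M\to0$. By \eqref{small}, the log-concave variable $n\theta\zeta$ has second moment $o_P(1)$, so Borell's lemma gives $\E^\circ e^{2n\theta|\zeta|}=1+o_P(1)$. By the Cauchy--Schwarz inequality, $R=O_P(\eps_n/\sqrt M)=o_P(1/(n\theta))=o_P(\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:normal}]
Now $\Upsilon(u)=u^2/2$, so \eqref{Bbound} holds with $1/2$ in place of $1/8$. Since $Q$ is the empirical law of the design, $A_n\le1$. Two indicators at empirical distance less than $n^{-1/2}$ agree on the design. Thus $g$ agrees there with $g_{[K]}$, which is a sum of one link from each of the levels $0,\dots,K$. For every data set, it follows that
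\[
\sqrt n\sup_g|\overline\tau(g)-\widehat\tau(g)|\le\E[B_\eta\mid\Zn]\,\frac1{\sqrt n}\sum_{k=0}^Ka_{(k)}L_{(k)}\le C .
\]
Together with \eqref{freq}, this proves the second claim.

For contraction, we check the proof of Lemma \ref{l:con}(i)--(ii). Define the set $\mathcal U$ there with the supremum norm, as the base prior permits. On $\mathcal U$, the log-likelihood ratio of one observation has mean at least $-(1.1\eps_n)^2/2$ and second moment at most $2\eps_n^2$ for large $n$. Since $1+1.1^2/2<7/4$, \eqref{evid} still holds. The dependence of the jumps on the design is harmless, because $\nu=0$ on $\mathcal U$ and the sieve and tests are analyzed conditionally on the design. The error bounds for the tests hold for standard normal noise.
\end{proof}

\section{Key Lemmas}\label{s:lem}

A uniformly bounded $Q$-Donsker class satisfies
\begin{equation}\label{donsker}
N(\delta,\G,\|\cdot\|_Q)<\infty\ \text{ for all }\delta>0,\qquad\lim_{\delta\to0}\limsup_n\Rad(\G_\delta)=0;
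\end{equation}
see VW, Lemma 2.3.11 and Problem 2.1.2. In this appendix, the elements of $\G$ may depend on both $d$ and $x$.

\begin{lemma}\label{l:emp}
Let Assumption \ref{a:id}(iii) hold.

(i) Let $\Phi(t_1,\dots,t_n)$ be either $\sup_{f\in\F}\sum_i|f(t_i)|$ or $\E_\rho\sup_{f\in\F}|\sum_i\rho_if(t_i)|$. Then $\E\Phi(T_1,\dots,T_n)\le2C_0\,\E\Phi(\xi_1,\dots,\xi_n)$.

(ii) For every bounded function $\chi$ of $Z$, we have $\E_0\sup_{f\in\F}|\Gn[f\chi]|\le C\|\chi\|_\infty\Rad(\F)$ and
\[
\E_0\sup_{g\in\G}|\Gn[g\chi]|\le N(\delta,\G,\|\cdot\|_Q)\|\chi\|_2+C\|\chi\|_\infty\Rad(\G_\delta).
\]
If $\G$ is $Q$-Donsker, then $\G\chi$ is $P_0$-Donsker.
\end{lemma}

\begin{proof}
(i) Both functionals increase when points are added, and both are subadditive when samples are joined. Draw $C_0n$ points from $Q$ and apply rejection sampling with the law of $T$ as the target. The number of accepted points is binomial with integer mean $n$, so it is at least $n$ with probability at least $1/2$. Given this number, the accepted points are i.i.d.\ copies of $T$. Hence
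\[
\tfrac12\,\E\Phi(T_1,\dots,T_n)\le\E\Phi(\xi_1,\dots,\xi_{C_0n})\le C_0\,\E\Phi(\xi_1,\dots,\xi_n).
\]

(ii) The first bound follows from symmetrization, the contraction principle and part (i). For the second, write $g$ as a point of a $\delta$-net plus an element of $\G_\delta$, and use $\E_0|\Gn[g\chi]|\le\|\chi\|_2$ on the net. The first bound for $\F=\G_\delta$, together with \eqref{donsker}, gives asymptotic equicontinuity and hence the Donsker property.
\end{proof}

The next lemma adapts the standard testing argument (Ghosal and van der Vaart, 2017, Chapter 8). Its bounds do not depend on the number of jumps.

\begin{lemma}\label{l:con}
Let Assumptions \ref{a:id} and \ref{a:base} hold, with arbitrary jump systems.

(i) Let $E_n$ be a set of parameter values that may depend on the pilots and the design, but not on the outcomes. If $\E_0\Pi(E_n)\lesssim e^{-2n\eps_n^2}$, then $\Pi(E_n\mid\Zn)\to_{P_0}0$.

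(ii) $\Pi(\|m_\eta-m_0\|_n>16\bar\eps_n\mid\Zn)\to_{P_0}0$.

(iii) $\Pi(\|m_\eta-m_0\|_2+\|\bar m_\eta-\bar m_0\|_n>C\bar\eps_n\mid\Zn)\to_{P_0}0$ for some $C$.
\end{lemma}

\begin{proof}
We condition on the pilots. All bounds depend on them only through $\Gamma$.

(i) Let $\mathcal U=\{\|W-\eta_0\|_2\le\eps_n,\ \nu=0,\ \Gamma\sum_l|\lambda_l|\le\eps_n/10\}$. The prior mean of $\sum_l|\lambda_l|$ is $k_n\sigma_n=o(\eps_n)$. With Remark \ref{r:int}, this gives $\Pi(\mathcal U)\ge e^{-n\eps_n^2}/2$ for large $n$. On $\mathcal U$, we have $\|\eta-\eta_0\|_2\le1.1\eps_n$. The log-likelihood ratio of one observation has mean at least $-\|\eta-\eta_0\|_2^2/8$ and second moment at most $\|\eta-\eta_0\|_2^2$. Jensen's inequality under $\Pi(\cdot\mid\mathcal U)$ and Chebyshev's inequality then give, with probability tending to one,
\begin{equation}\label{evid}
\int e^{\ell_n(\eta)-\ell_n(\eta_0)}\,d\Pi\ge e^{-7n\eps_n^2/4}.
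\end{equation}
Integrating over the outcomes first shows that $\E_0\int_{E_n}e^{\ell_n(\eta)-\ell_n(\eta_0)}d\Pi\le\E_0\Pi(E_n)$. The claim follows.

(ii) By \eqref{jump}, $\prod_j\sum_{z\in\mathbb Z}e^{-L_j|z|}\le\exp(\frac83\sum_je^{-L_j})<2$. This has two consequences. At most $2e^x$ integer vectors satisfy $\sum_jL_j|\nu_j|\le x$, and the remaining vectors have prior mass at most $2e^{-x}$. Consider the sieve
\[
\Big\{W\in\mathcal B_n,\quad\max_l|\lambda_l|\le n,\quad\sum_jL_j|\nu_j|\le2n\eps_n^2\Big\}.
\]
Its complement is negligible by part (i). A grid for $\lambda$ with mesh $\bar\eps_n/(\Gamma k_n)$ has $e^{O((\log n)^2)}$ points. For large $n$, the functions $m_\eta$ in the sieve are therefore covered by $e^{4n\bar\eps_n^2}$ balls of supremum radius $2\bar\eps_n$.

Condition on the design. For each center $m'$ with $\Delta=\|m'-m_0\|_n>14\bar\eps_n$, consider the test that rejects when $\Pn[(m'-m_0)(y-m_0)]>\Delta^2/4$. The statistic has mean zero under $m_0$, and mean at least $\Delta^2/2$ under every $m_\eta$ in the ball around $m'$. It is sub-Gaussian with variance factor at most $\Delta^2/n$. Both error probabilities are thus at most $e^{-n\Delta^2/32}\le e^{-6n\bar\eps_n^2}$. The maximum of these tests has level tending to zero. When it accepts and \eqref{evid} holds, the part of the sieve with $\|m_\eta-m_0\|_n>16\bar\eps_n$ contributes expected posterior mass at most $e^{7n\eps_n^2/4-6n\bar\eps_n^2}\to0$.

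(iii) For a fixed function $\phi$ of $(d,x)$ with $|\phi|\le2$, Bernstein's inequality shows that
\[
\|\phi\|_2^2\le2\|\phi\|_n^2+C\eps_n^2\quad\text{and}\quad\|\phi\|_n^2\le2\|\phi\|_2^2+C\eps_n^2
\]
outside an event of probability at most $2e^{-2n\eps_n^2}$. The prior does not depend on the design. By Fubini's theorem and part (i), both inequalities hold for $\phi=m_\eta-m_0$ and for $\phi=\bar m_\eta-\bar m_0$ with posterior probability tending to one. Combine them with part (ii) and with $\|\bar m_\eta-\bar m_0\|_2\le C\|m_\eta-m_0\|_2$, which follows from Assumption \ref{a:id}(ii).
\end{proof}

The last lemma uses the Laplace transform method of Castillo and Rousseau (2015).

\begin{lemma}\label{l:res}
Let Assumptions \ref{a:id}, \ref{a:base} and \ref{a:class} hold, and let $\|\widehat\gamma-\gamma_*\|_2=o_P(1)$ for a bounded function $\gamma_*$. Then the posterior law of $S_\eta$ converges in $d_{BL}$, in probability, to the law of a tight centered Gaussian process in $\ell^\infty(\G)$ with covariance $P_0[gg'\gamma_*^2m_0(1-m_0)]$. Moreover, $\sup_g|\E[S_\eta(g)\mid\Zn]|=o_P(1)$.
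\end{lemma}

\begin{proof}
Fix $f=\sum_{l\le q}t_lg_l$. For large $n$, we have $k_n\ge q$. The shift by $\phi=\widehat\gamma f/\sqrt n$ is then a translation of $\lambda$, and \eqref{shift} holds with $\kappa=\sum_l|t_l|/\log n$. By \eqref{taylor}, uniformly over data sets,
\begin{equation}\label{mgf}
\E\big[e^{S_\eta(f)-V_\eta/2}\mid\Zn\big]=1+o(1),\qquad V_\eta=\Pn[f^2\widehat\gamma^2m_\eta(1-m_\eta)].
\end{equation}
The variable $V_\eta$ is bounded by a constant. Applying \eqref{mgf} to $\pm2f$ therefore gives $\E[e^{\pm2S_\eta(f)}\mid\Zn]\le C$. Lemma \ref{l:con}(ii), the convergence of $\widehat\gamma$ and the law of large numbers give $V_\eta=V+o_P(1)$, where $V=P_0[f^2\gamma_*^2m_0(1-m_0)]$. By \eqref{mgf} and the Cauchy--Schwarz inequality,
\[
\big|e^{-V/2}\,\E[e^{S_\eta(f)}\mid\Zn]-1\big|\le C\,\E[(V_\eta-V)^2\mid\Zn]^{1/2}+o(1)=o_P(1).
\]
Thus all finite dimensional Laplace transforms converge in probability. So do the finite dimensional distributions and, by the exponential moment bound, the means.

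The limit process is tight, with uniformly $\|\cdot\|_Q$-continuous paths, by Lemma \ref{l:emp}(ii) applied to $\chi=\gamma_*(y-m_0)$. Theorem \ref{t:max}(i) and Assumption \ref{a:class} give
\[
\lim_{\delta\to0}\limsup_n\E_0\,\E\Big[\sup_{f\in\G_\delta}|S_\eta(f)|\ \Big|\ \Zn\Big]=0 .
\]
Replace each $g$ by its nearest point in a finite $\delta$-net. This moves the posterior law in $d_{BL}$, and the posterior mean in supremum norm, by at most the conditional expectation in the last display. Letting $n\to\infty$ and then $\delta\to0$ proves both claims.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bednorz, W. and R. Lata\l a (2014). On the boundedness of Bernoulli processes. \emph{Annals of Mathematics} 180.
\item Bednorz, W. and R. Martynek (2022). The suprema of infinitely divisible processes. \emph{Annals of Probability} 50.
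\item Bickel, P. and Y. Ritov (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Annals of Statistics} 31.
\item Borell, C. (1974). Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik} 12.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique} 334.
\item Breunig, C., R. Liu and Z. Yu (2025a). Double robust Bayesian inference on average treatment effects. \emph{Econometrica} 93. arXiv:2211.16298.
\item Breunig, C., R. Liu and Z. Yu (2025b). Robust semiparametric inference for Bayesian additive regression trees. arXiv:2509.24634.
\item Castillo, I. and R. Nickl (2014). On the Bernstein--von Mises phenomenon for nonparametric Bayes procedures. \emph{Annals of Statistics} 42.
\item Castillo, I. and J. Rousseau (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Annals of Statistics} 43.
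\item Gaenssler, P., P. Moln\'ar and D. Rost (2007). On continuity and strict increase of the CDF for the sup-functional of a Gaussian process with applications to statistics. \emph{Results in Mathematics} 51.
\item Ghosal, S. and A. van der Vaart (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.
\item Ghosh, A., T. Roughgarden and M. Sundararajan (2012). Universally utility-maximizing privacy mechanisms. \emph{SIAM Journal on Computing} 41.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.
\item Kim, M., C. Kern, S. Goldwasser, F. Kreuter and O. Reingold (2022). Universal adaptability: Target-independent inference that competes with propensity scoring. \emph{Proceedings of the National Academy of Sciences} 119.
\item Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86.
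\item Ohnishi, Y. and F. Li (2026). The resolution of causal heterogeneity. arXiv:2607.17280.
\item Ray, K. (2017). Adaptive Bernstein--von Mises theorems in Gaussian white noise. \emph{Annals of Statistics} 45.
\item Ray, K. and A. van der Vaart (2020). Semiparametric Bayesian causal inference. \emph{Annals of Statistics} 48.
\item Talagrand, M. (2021). \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}, 2nd ed. Springer.
\item Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.
\item van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item van der Vaart, A. and H. van Zanten (2008). Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Annals of Statistics} 36.
\item van der Vaart, A. and H. van Zanten (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Annals of Statistics} 37.
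\item Ye, H. (2026). Nonparametric Bayesian policy learning. arXiv:2605.17068.
\item Yiu, A., E. Fong, C. Holmes and J. Rousseau (2025). Semiparametric posterior corrections. \emph{Journal of the Royal Statistical Society, Series B} 87. arXiv:2306.06059.
\end{list}}

\end{document}
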